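# Linear Growth Without the Rank: Natural Gradient Flow under Sample and Population Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Under natural gradient flow on the logistic loss, training logits grow linearly in time along the label vector. Kerekes, Mészáros and Huszár (2021) proved this under two assumptions: the Jacobian of the logits keeps full rank, and the Fisher information is averaged over the training inputs. We study what happens when each is removed. Linear growth needs no rank assumption: for every network with a linear output layer, the smallest margin is $t+O(1)$ once the loss falls below $\log 2$. The averaging distribution, however, is decisive. For linear models with the population Fisher, the parameters grow like $\log t$, and every separating direction is the limit from some initialization. For smooth populations we find the trajectory up to $o(1)$, and the loss is asymptotic to an explicit multiple of $1/(t\log^3t)$. With finitely many unlabelled points, the margin grows either linearly or logarithmically. The logarithmic law extends to nonlinear networks under regularity conditions that do not involve the Jacobian.

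## 1 Introduction

On separable data, Euclidean gradient descent approaches a large margin classifier, and its margins grow logarithmically (Soudry et al., 2018; Lyu & Li, 2020). Natural gradient flow (NGF) behaves differently. By the main theorem of Kerekes et al. (2021), an overparametrized classifier has training logits $t\mathbf y+O(1)$, whatever its architecture.

That theorem assumes that the logits can be moved independently at all times. This fails when there are more datapoints than parameters. It also assumes the *sample Fisher*, which is averaged over the training inputs. Pascanu & Bengio (2013) recommend averaging over other inputs, and Kerekes et al. found experimentally that the *population Fisher* generalizes better, but their proofs do not cover it. We show that the two assumptions play different roles:

> *The speed of natural gradient flow is set by the inputs over which the Fisher information is averaged, and not by the rank of the Jacobian.*

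Our contributions are these:

- With the sample Fisher, we prove linear growth of the margin, at speed exactly one, for nonlinear networks of any rank (Theorem 1). This contains the earlier theorem.
- With the population Fisher, we determine the asymptotics of linear models for every separable dataset, dimension and initialization, and we identify the set of all possible limits (Theorem 2).
- When finitely many unlabelled points are added to the Fisher, we prove a dichotomy between linear and logarithmic growth. Large random unlabelled sets give logarithmic growth (Theorem 3).
- We extend the logarithmic law to nonlinear networks, and give a condition under which their predictions on the whole population converge (Theorem 4).

We first fix notation and recall the earlier result. Complete proofs are in the Appendix.

## 2 Background

### 2.1 Separable classification

The data are $(x_n,y_n)\in\mathbb R^D\times\{\pm1\}$ for $n=1,\dots,N$. A model $f(x;w)$ with $w\in\mathbb R^P$ has logits $s_n=f(x_n;w)$, margins $m_n=y_ns_n$ and Jacobian $J=\partial \mathbf s/\partial w$. We write
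$$\phi(s)=\frac1{1+e^{-s}},\qquad \ell(s)=\log(1+e^{-s}),\qquad \mathcal L=\sum_n\ell(m_n).$$

Following Lyu & Li (2020), we measure progress by the *soft margin* $\alpha=\ell^{-1}(\mathcal L)$. It is positive exactly when $\mathcal L<\log2$. In that case $e^{-\alpha}/2\le\mathcal L\le e^{-\alpha}$. Since $\ell(m_{\min})\le\mathcal L\le Ne^{-m_{\min}}$ for $m_{\min}=\min_nm_n$, we also have
$$\alpha\le m_{\min}\le\alpha+\log 2N.\tag{1}$$

For a linear model $f=x^\top\beta$, we put $z_n=y_nx_n$ and $\gamma(\beta)=\min_nz_n^\top\beta$. The data are *separable* if $\gamma(\beta)>0$ for some $\beta$.

### 2.2 Natural gradient flow

Let $\mu$ be a finite measure on inputs, with total mass $|\mu|>0$. Its Fisher information matrix is
$$F(w)=\int\phi'(f)\,\nabla_wf\,\nabla_wf^\top\,d\mu .$$
The sample Fisher corresponds to $\mu=\sum_n\delta_{x_n}$. Multiplying $\mu$ by a constant only rescales time.

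An *NGF trajectory* is a locally absolutely continuous curve $(w_t)_{t\ge0}$ along which $F$ is finite and $F(w_t)\dot w_t=-\nabla\mathcal L(w_t)$ for almost every $t$. If $F$ is singular, any solution is allowed. We write $f_t=f(\cdot\,;w_t)$ and take $f$ measurable in $x$ and $C^1$ in $w$. Smoothness is used only for the chain rule along the trajectory, so ReLU networks are covered whenever that rule holds.

**Statement** (Kerekes et al., 2021, Theorem 4). *With the sample Fisher, if $J_t$ has rank $N$ for all $t$, then $\mathbf s_t$ grows asymptotically linearly with direction $\mathbf y$.*

We replace the rank assumption by the *scaling condition*: for almost every $t$ there is $e_t\in\mathbb R^P$ such that
$$e_t^\top\nabla_wf(x;w_t)=f_t(x)\quad\text{at the training inputs and for $\mu$-almost every }x.\tag{2}$$
Every network with a trainable linear output layer satisfies (2): take for $e_t$ the parameters of that layer, padded with zeros. For the sample Fisher, (2) says only that $\mathbf s_t\in\operatorname{range}J_t$, so it also follows from full rank.

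## 3 Natural Gradients under the Sample Fisher

**Theorem 1.** *Consider an NGF trajectory with the sample Fisher that satisfies (2).*

*(a) If $\mathcal L_{t_0}<\log2$ for some $t_0$, then there is a constant $c$ such that*
$$\alpha_t=t+c+O(1/t),\qquad m_{\min}(t)=t+O(1),\qquad e^t\mathcal L_t\to e^{-c}.$$
*Moreover, $\alpha_t\ge t-t_0+\alpha_{t_0}-B/\alpha_{t_0}$ for all $t\ge t_0$, where $B=1+(1+\log2N)^2$.*

*(b) If the $n$-th coordinate vector lies in $\operatorname{range}J_t$ for almost every $t$, then $1+e^{m_n(t)}=e^t(1+e^{m_n(0)})$.*

*Proof sketch.* NGF lowers the loss at least as fast as it could by rescaling the logits, and at most as fast as it could by moving them freely. The two resulting bounds on $\dot\alpha$ differ by $O(\alpha^{-2})$, which is integrable. See Appendix B.1.

*Remark.* Under full rank, (b) applies to every $n$ and recovers the earlier theorem by its original calculation. Part (a) is new. Its hypothesis on the loss is clearly necessary, and its explicit bound does not depend on the architecture. The direction $\mathbf y$ does not survive the loss of rank: for a linear model with $D=1$, the margins stay proportional to $(z_n)_n$.

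## 4 Natural Gradients under the Population Fisher

### 4.1 Linear models

Call $\mu$ *spread out* if it has a finite third moment and dominates a positive multiple of Lebesgue measure on some ball centred at the origin. Nondegenerate Gaussians and their finite mixtures are spread out. So is $\sum_n\delta_{x_n}+\epsilon\,\mathcal N(0,I)$ for every $\epsilon>0$.

**Theorem 2.** *Consider a linear model on separable data, with any $N$ and $D$, and let $\mu$ be spread out.*

*(a) For every $\beta_0$, NGF has a unique solution on $[0,\infty)$, and $\beta_t/\log t\to\bar\beta$ for some $\bar\beta$ with $\gamma(\bar\beta)=1$. There are $c,C>0$ such that, for large $t$,*
$$\frac c{t\log^3t}\le\mathcal L_t\le\frac C{t\log^2t}.$$

*(b) Every $\bar\beta$ with $\gamma(\bar\beta)=1$ is the limit for some $\beta_0$.*

*(c) Suppose also that $\mu$ has a $C^1$ density $\rho$ with $\rho(x)+|\nabla\rho(x)|\le C(1+|x|)^{-D-4}$. Let $k$ be the number of indices with $z_n^\top\bar\beta=1$, and let $\kappa$ be the density of $x^\top\bar\beta$ at zero under $\mu$. Then*
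$$\beta_t=\Big(\log t+3\log\log t+\log\frac{3k}{\pi^2\kappa}\Big)\bar\beta+o(1),\qquad \mathcal L_t\sim\frac{\pi^2\kappa}{3\,t\log^3t}.$$

*Proof sketch.* The Fisher matrix is the Jacobian of a bounded map $\theta(\beta)$. The path $\theta(\beta_t)$ has finite length, and its endpoint determines the limit direction. Inputs near the decision boundary keep $F\succeq c|\beta|^{-3}I$, so $F^{-1}$ cannot compensate for an exponentially small gradient. Part (b) follows from Brouwer's theorem. See Appendix B.2.

*Remark.* When the inputs are linearly independent, the Jacobian has full rank, yet neither linear growth nor the universal direction $\mathbf y$ remains. An arbitrarily small Gaussian component in $\mu$ removes both. The theorem also applies to deep linear and diagonal networks as long as $\partial\beta/\partial w$ is onto, because $\beta_t$ then solves the same equation.

*Remark.* Neither logarithmic exponent in (a) can be improved. Take $D=N=z_1=1$ and the density $|x|^{a-1}$ on $[-1,1]$, with $0<a\le1$. Then $F\asymp\beta^{-2-a}$, which gives $\mathcal L_t\asymp1/(t\log^{2+a}t)$.

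### 4.2 Finitely many unlabelled points

In practice the population is replaced by an unlabelled sample. One might expect intermediate growth rates such as $\sqrt t$, but there are none.

**Theorem 3.** *Consider a linear model on separable data.*

*(a) Let $\mu$ have finite support that spans $\mathbb R^D$ and contains the training inputs. For every $\beta_0$, NGF exists for all time, and either*
$$\alpha_t=\Theta(t)\qquad\text{or}\qquad\alpha_t/\log t\to p\ \text{ for some }p\in(1,\infty).$$
*Every $p\in(1,\infty)$ occurs for some dataset and some $\mu$.*

*(b) Let $\xi_1,\xi_2,\dots$ be independent samples from a spread out probability distribution with a density. Let $\mu_M$ be the empirical distribution of $x_1,\dots,x_N,\xi_1,\dots,\xi_M$, and fix $\beta_0$. Almost surely, the second case holds for all large $M$, and its exponent satisfies $p_M\to1$.*

*Proof sketch.* We discard the points whose logits stay bounded, and compare $\alpha_t$ with the smallest absolute logit among the others. Their ratio is monotone up to an integrable error, so it converges to some $\lambda\ge1$. Growth is linear if $\lambda=1$, and otherwise $p=\lambda/(\lambda-1)$. See Appendix B.3.

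### 4.3 Nonlinear networks

**Theorem 4.** *Consider an NGF trajectory that satisfies (2) and has $\mathcal L_{t_0}<\log2$ for some $t_0$.*

*(a) For every finite $\mu$, we have $\alpha_t\ge\log t+2\log\log t-O(1)$.*

*(b) Let $\mu$ dominate a positive multiple of Lebesgue measure on a convex body $\Omega$ that contains two training inputs with opposite labels. If the Lipschitz constant of $f_t$ on $\Omega$ is $O(\alpha_t)$, then $\alpha_t=\Theta(\log t)$ and $\liminf\alpha_t/\log t=1$.*

*(c) Suppose that for all large $t$ there are $r_t\ge\alpha_t/C$ and $\kappa_t\in[1/C,C]$ such that*
$$\big|\mu(|f_t|\le r_ts)-2\kappa_ts\big|\le Cs^2\quad\text{for all }s>0,\tag{3}$$
*where $C$ does not depend on $t$. Then $\Lambda=\lim\pi^2\kappa_t\alpha_t/(3r_t)$ exists in $(0,\infty)$, and*
$$\alpha_t\sim\log t,\qquad\limsup_{t\to\infty}\ t\log^3t\,\mathcal L_t=\Lambda .$$
*Moreover, there is a classifier $\chi:\mathbb R^D\to\{\pm1\}$ with $\mu(\operatorname{sgn}f_t\ne\chi)=O(1/\log t)$.*

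*Proof sketch.* For (b), faster growth would freeze $f_t$ wherever it is not yet large. A function frozen in this way cannot climb through many scales without becoming too steep. For (c), we show that $\alpha_t$ times the average entropy of the predictions is almost monotone. See Appendix B.4.

*Remark.* By (b), a network can grow its margin faster than logarithmically only if its Lipschitz-normalized margin tends to zero along a subsequence. Condition (3) asks that the normalized logit $f_t/r_t$ have a regular density at the decision boundary. It holds with $r_t=|\beta_t|$ in Theorem 2(c), where the two constants agree.

## 5 Summary and Discussion

With the sample Fisher, the metric and the gradient vanish at the same exponential rate. This produces linear growth regardless of rank. A spread out population always has mass near the decision boundary, so in linear models the metric vanishes only polynomially in $|\beta|$. NGF then improves on the $1/t$ loss of gradient flow by only a polylogarithmic factor, and it never forgets its initialization.

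### 5.1 Other related work

**Convergence of natural gradient and Gauss–Newton methods:** Zhang et al. (2019), Arbel et al. (2023) and Chen (2023) prove fast convergence for overparametrized networks under conditions that keep the Jacobian nondegenerate. Cayci (2024) also treats underparametrized networks, through Riemannian optimization. For linear models with the sample Fisher, NGF is Newton's flow, and its exponential rate follows from the classical identity $\nabla\mathcal L_t=e^{-t}\nabla\mathcal L_0$. Theorem 1(a) needs neither linearity nor nondegeneracy.

**Mirror flow:** For linear models, NGF is a mirror flow (Raskutti & Mukherjee, 2015; Gunasekar et al., 2018), and Lemma 2 starts from this fact. Sun et al. (2023) and Pesme et al. (2024) show that mirror methods maximize a margin determined by the potential. Jacobs & Montúfar (2026) study homogeneous networks. Pesme et al. require the gradient of the potential to diverge at infinity. Here it is bounded, and Theorem 2(b) shows that margin maximization then fails.

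**The population Fisher:** Amari et al. (2020) compare the sample and population Fisher for least squares, where both are constant matrices. The $|\beta|^{-3}$ scale of the logistic Fisher matrix is known in statistics (see e.g. Chardon et al., 2024).

**Margin monotonicity:** Comparing the velocity with the scaling direction through Cauchy–Schwarz is an idea of Lyu & Li (2020), who used the Euclidean metric. In the Fisher metric, the length of that direction is, up to a constant, the Fisher–Rao norm of Liang et al. (2019). Lemma 1 shows that predictive entropy takes over the role of the parameter norm.

### 5.2 Q&A

*Q: Can a step size schedule undo the slowdown?* It can traverse the same path faster. It cannot change the path, so the dependence on initialization in Theorem 2(b) remains.

*Q: Does starting at zero restore a familiar solution?* Not in general. For $\mu=\mathcal N(0,I)$, the vector $\theta(\beta)$ of Appendix A is a positive multiple of $\beta$. Lemma 2 then shows that $\bar\beta$ is a combination of all the $z_n$ with strictly positive coefficients. Suppose the inputs are linearly independent and one of them lies strictly outside the $\ell_2$ margin. Then $\bar\beta$ is not the $\ell_2$ large margin solution. It does not interpolate $\mathbf y$ either, since it would otherwise satisfy the optimality conditions of that solution.

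*Q: What is not proved here?* We treat continuous time and binary labels. For nonlinear networks we assume, as the earlier theorem does, that the trajectory exists for all time. The hypotheses of Theorem 4(b,c) are conditions on that trajectory, and we do not verify them for general architectures. Theorems 2 and 3 make no assumptions on the trajectory.

## A Useful lemmas

Positive constants $c,C$ may change from line to line. Differential relations hold for almost every $t$. We often use $\int_1^ae^ss^{-i}ds\sim e^aa^{-i}$ as $a\to\infty$.

We also need an elementary estimate. Let finitely many numbers $a_j$ tend to $+\infty$, fix weights $\mu_j>0$, and define $\delta$ by $e^{-\delta}=\sum_j\mu_j\phi(-a_j)$. Then $\delta=\min_ja_j+O(1)$. Since $se^{-s}$ and $s^2e^{-s}$ are bounded for $s\ge0$,
$$\sum_j\mu_j\phi(-a_j)\,(a_j+O(1))^i=\delta^ie^{-\delta}\,(1+O(1/\delta)),\qquad i=1,2.\tag{4}$$

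The entropy of a prediction with logit $s$ is $\eta(s)=\ell(s)+s\phi(-s)$. It is even and satisfies $\eta'(s)=-s\phi'(s)$. Define
$$S=\sum_nm_n\phi(-m_n),\qquad V=\int f_t^2\phi'(f_t)\,d\mu,\qquad H=\int\eta(f_t)\,d\mu,\qquad\psi(s)=\int_0^s\sqrt{\phi'}.$$

**Lemma 1.** *Along any NGF trajectory:*

1. *$-\dot{\mathcal L}=\int\phi'(f_t)\dot f_t^2\,d\mu$, and $\|\psi(f_{t'})-\psi(f_t)\|_{L^2(\mu)}^2\le(t'-t)\mathcal L_t$ for $t'\ge t$.*
2. *$\dot\alpha=-\dot{\mathcal L}/\phi(-\alpha)$ and $\phi(-\alpha)\le\sum_n\phi(-m_n)$.*
3. *Under (2), $\dot H=-S$. If also $\alpha>0$, then*
$$\dot\alpha\ \ge\ \frac{S^2}{V\phi(-\alpha)}\ \ge\ \frac{\alpha S}V\ \ge\ \frac{\alpha^2e^{-\alpha}}{2|\mu|}.\tag{5}$$
4. *Under (2), if $\alpha_{t_0}>0$ for some $t_0$, then $\alpha_t\ge\log t+2\log\log t-O(1)$.*

*Proof.* (1) The first identity is $-\dot{\mathcal L}=\dot w^\top F\dot w$. Its right side is $\|\partial_t\psi(f_t)\|^2_{L^2(\mu)}$, so Cauchy–Schwarz in time gives the inequality.

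(2) Differentiate $\ell(\alpha)=\mathcal L$. Also $\phi(-\alpha)=1-e^{-\mathcal L}=1-\prod_n\phi(m_n)\le\sum_n\phi(-m_n)$.

(3) Multiplying the flow equation by $e_t^\top$ gives
$$\int\phi'(f_t)f_t\dot f_t\,d\mu=S.$$
The integrand is $-\partial_t\eta(f_t)$. Since $s^2\phi'(s)\le1$, it is bounded in absolute value by $|\partial_t\psi(f_t)|$, which is integrable over bounded time intervals by part 1. Fubini's theorem gives $\dot H=-S$.

Cauchy–Schwarz applied to the same identity gives $S^2\le-\dot{\mathcal L}\,V$. If $\alpha>0$, then (1) and part 2 give $S\ge\alpha\phi(-\alpha)\ge\alpha e^{-\alpha}/2$. Together with $V\le|\mu|$, this proves (5).

(4) Integrating (5) shows that $\alpha_t\to\infty$ and $e^{\alpha_t}\alpha_t^{-2}\ge ct$ for large $t$. Take logarithms. ∎

For linear models, write $r=|\beta|$ and $u=\beta/r$, and define
$$\theta(\beta)=\int x\big(\phi(x^\top\beta)-\tfrac12\big)d\mu,\qquad h(v)=\tfrac12\int|x^\top v|\,d\mu .$$
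The map $\theta$ is bounded and has Jacobian $F$. For all $v$ and $\beta$,
$$h(v)-v^\top\theta(\beta)=\int|x^\top v|\,\phi\big(-\operatorname{sgn}(x^\top v)\,x^\top\beta\big)\,d\mu\ \ge0.\tag{6}$$
For $v=\beta$ the integrand is at most $1$, so $h(u)-u^\top\theta(\beta)\le|\mu|/r$.

**Lemma 2.** *Let the data be separable, and let $\mu$ have a finite third moment and support spanning $\mathbb R^D$. Then NGF has a unique maximal solution, on an interval $[0,T)$. As $t\to T$, we have $r_t\to\infty$, and $\theta_t=\theta(\beta_t)$ has a limit $\theta_\infty$. If $T=\infty$, then $\mathcal L_t\to0$. With $Q_n(t)=\int_t^T\phi(-m_n)$ and $Q=\sum_nQ_n$,*
$$\theta_\infty-\theta_t=\sum_nQ_n(t)z_n,\qquad m_{\min}(t)\,Q(t)\le h(\beta_t)-\beta_t^\top\theta_t\le|\mu|.\tag{7}$$

*Proof.* The matrix $F$ is $C^1$ and positive definite, which gives local existence and uniqueness. The flow equation reads $\dot\theta_t=\sum_n\phi(-m_n)z_n$. Pairing it with a separator and using boundedness of $\theta$ shows that $Q(0)<\infty$. This gives the limit and the identity in (7). For the inequality, pair the identity with $\beta_t$ and use $\beta_t^\top\theta_\infty\le h(\beta_t)$, which follows from (6).

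If $T<\infty$, the solution leaves every compact set. If $T=\infty$, then $\phi(-\alpha_t)$ is nonincreasing and integrable by Lemma 1. Hence $\mathcal L_t\to0$, and again $r_t\to\infty$. ∎

**Lemma 3.** *If $\mu$ is spread out, then $F(\beta)\succeq cr^{-3}I$ for $r\ge1$. For all nonzero $\beta=ru$ and $\beta'=r'u'$,*
$$|u-u'|^2\le C\big(1/r+1/r'+|\theta(\beta)-\theta(\beta')|\big).\tag{8}$$

*Proof.* Let $\nu\le\mu$ be a positive multiple of Lebesgue measure on a centred ball. In an orthonormal basis starting with $u$, the Fisher matrix of $\nu$ is diagonal by symmetry. Restricting the integrals to $|x^\top u|\le1/r$ shows that its first entry is at least $cr^{-3}$ and the others are at least $cr^{-1}$.

The contribution of $\nu$ to $h$ is $c_0|\cdot|$ for some $c_0>0$, and the remainder is a seminorm. Therefore
$$h(u)+h(u')-h(u+u')\ge c_0(2-|u+u'|)\ge c_0|u-u'|^2/4.$$
By (6), $h(u+u')\ge(u+u')^\top\theta(\beta')$. The left side is thus at most $|\mu|/r+|\mu|/r'+|\theta(\beta)-\theta(\beta')|$. ∎

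## B Proof of theorems

### B.1 Proof of Theorem 1

**(a)** Let $t\ge t_0$. By Lemma 1,
$$-\dot{\mathcal L}=\sum_n\phi(-m_n)\dot m_n=\sum_n\phi'(m_n)\dot m_n^2 .$$
Cauchy–Schwarz gives
$$-\dot{\mathcal L}\le\sum_n\frac{\phi(-m_n)^2}{\phi'(m_n)}=\sum_ne^{-m_n}\le e^{\mathcal L}-1=e^{-\alpha}.$$
Hence $\dot\alpha\le1/\phi(\alpha)$, so $\log(1+e^{\alpha_t})-t$ is nonincreasing.

For the opposite bound, let $m$ be a random variable equal to $m_n$ with probability proportional to $\phi(-m_n)$. Since $m_{\min}>0$, the probability of index $n$ is at most $2e^{-(m_n-m_{\min})}$. Thus
$$\operatorname{Var}m\le\mathbb E(m-m_{\min})^2\le\int_0^\infty2s\min(1,2Ne^{-s})\,ds=B.$$
We have $V\le\sum_nm_n^2\phi(-m_n)$ and $\mathbb Em\ge\alpha$. The first inequality in (5) and Lemma 1(2) therefore give
$$\dot\alpha\ge\frac{(\mathbb Em)^2}{\mathbb Em^2}\ge\frac{\alpha^2}{\alpha^2+B}.$$
So $\alpha_t-B/\alpha_t-t$ is nondecreasing, which proves the explicit bound.

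The nondecreasing function lies below the nonincreasing one, and their difference is $O(1/t)$. They therefore have a common limit $c$ that lies between them. This gives $\alpha_t=t+c+O(1/t)$. The other claims follow from (1) and $\mathcal L=\ell(\alpha)$.

**(b)** Multiply the flow equation by a vector that $J_t$ maps to the $n$-th coordinate vector. This gives $\phi'(m_n)\dot m_n=\phi(-m_n)$, that is, $\frac d{dt}\log(1+e^{m_n})=1$. ∎

### B.2 Proof of Theorem 2

**(a)** By Lemma 2 and (8), $u_t$ converges to a unit vector $v$ as $t\to T$. Since $0\le h(u_t)-u_t^\top\theta_t\le|\mu|/r_t$, we have $h(v)=v^\top\theta_\infty$. Hence
$$E_t:=h(v)-v^\top\theta_t\to0 .$$
Restricting (6) to $|x|\le1/r_t$ gives $E_t\ge cr_t^{-D-1}$ for $t$ near $T$. On the other hand,
$$-\dot E_t=\sum_n\phi(-m_n)\,z_n^\top v\le Ce^{-cr_t},\tag{9}$$
because terms with $z_n^\top v\le0$ are nonpositive and the others eventually have $m_n\ge cr_t$. It follows that $-\dot E\le CE^2$, so $1/E_t$ grows at most linearly. As $E_t\to0$, we conclude that $T=\infty$ and $E_t\ge c/t$ for large $t$.

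Lemma 1(4) now applies. Suppose $\gamma(v)\le0$. Since $\log t\le\alpha_t\le r_t\gamma(u_t)$ for large $t$, we get $r_t/\log t\to\infty$. Then (9) gives $-\dot E\le t^{-3}$ and so $E_t\le t^{-2}$ for large $t$, a contradiction. Thus $\gamma(v)>0$, and $\alpha_t\sim\gamma(v)r_t$ by (1).

Lemma 3 and $|\nabla\mathcal L|\le Ce^{-\alpha}$ yield
$$\dot\alpha=\frac{\nabla\mathcal L^\top F^{-1}\nabla\mathcal L}{\phi(-\alpha)}\le C\alpha^3e^{-\alpha}.$$
Integrating gives $\alpha_t\le\log t+3\log\log t+O(1)$. Together with Lemma 1(4), this proves (a) with $\bar\beta=v/\gamma(v)$.

**(b)** Write $v(\beta_0)$ for the limit direction. Whenever $m_{\min}(t)>0$, equations (7) and (8) and the bound $m_{\min}\le Cr$ give
$$|u_t-v(\beta_0)|^2\le C/m_{\min}(t),\tag{10}$$
where $C$ depends only on the data and $\mu$.

Given $\beta_0$, choose $t$ so that the right side is small. It stays small for nearby initializations, and $u_t$ depends continuously on the initialization. Hence $v(\cdot)$ is continuous.

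Let $\gamma(b)=1$, and let $\mathcal B$ be a closed ball centred at $b$ on which $\gamma\ge1/2$. By (10) at $t=0$, we have $|w|\,v(Rw)\to w$ uniformly on $\mathcal B$ as $R\to\infty$. For large $R$, the continuous map $w\mapsto b+w-|w|\,v(Rw)$ therefore sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point $w$, and it satisfies $v(Rw)=b/|b|$. The initialization $Rw$ has $\bar\beta=b$.

**(c)** For a unit vector $u$, define
$$\rho_u(s)=\int_{x^\top u=s}\rho,\qquad Y_u(s)=\int_{x^\top u=s}x\rho,\qquad g(u)=\tfrac12\int x\operatorname{sgn}(x^\top u)\,d\mu .$$
By the decay assumption and dominated convergence, $\rho_u(s)$ and $Y_u(s)$ are $C^1$ in $(u,s)$ with bounded derivatives, and $g$ is continuous. In particular, $\rho_u(s)+\rho_u(-s)-2\rho_u(0)$ is $O(s)$, and is $o(s)$ as $s\to0$, uniformly in $u$. Using $\int_0^\infty s\phi(-s)\,ds=\pi^2/12$, we obtain, uniformly in $u$,
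$$g(u)-\theta(ru)=\int_0^\infty\phi(-rs)\big(Y_u(s)-Y_u(-s)\big)ds=O(r^{-2}),\tag{11}$$
$$h(u)-u^\top\theta(ru)=\int_0^\infty s\phi(-rs)\big(\rho_u(s)+\rho_u(-s)\big)ds=\frac{\pi^2\rho_u(0)}{6r^2}+o(r^{-3}).\tag{12}$$

By (11), $\theta_\infty=g(v)$. By (7), (12) and $\gamma(v)>0$, we have $|\theta_\infty-\theta_t|=O(r_t^{-2})$. Hence $|g(u_t)-g(v)|=O(r_t^{-2})$.

We also have $(u-v)^\top(g(u)-g(v))\ge c_0|u-v|^2$. Indeed, the integrand is nonnegative, and the measure $\nu$ of Lemma 3 contributes $c_0u$ to $g(u)$. Therefore
$$|u_t-v|=O(r_t^{-2}),\qquad\beta_t=r_tv+o(1).$$

Since $h(u)=u^\top g(u)$,
$$E_t-\big(h(u_t)-u_t^\top\theta_t\big)=v^\top\big(g(v)-g(u_t)\big)+(v-u_t)^\top\big(g(u_t)-\theta_t\big).$$
The inequalities $v^\top g(u_t)\le h(v)$ and $u_t^\top g(v)\le h(u_t)$ place the first term on the right between $0$ and $(v-u_t)^\top(g(v)-g(u_t))$. Both terms are thus $O(r_t^{-4})$. As $\rho_{u_t}(0)=\rho_v(0)+O(r_t^{-2})$ and $\rho_v(0)>0$, equation (12) gives
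$$E_t=\frac{\pi^2\rho_v(0)}{6r_t^2}\big(1+o(1/r_t)\big).$$

Put $\gamma=\gamma(v)$, so that $\kappa=\gamma\rho_v(0)$. Define $R_t>0$ by $E_t=\gamma\pi^2\kappa/(6R_t^2)$. Then $R_t=\gamma r_t+o(1)$ and $\beta_t=R_t\bar\beta+o(1)$. The equality in (9) becomes
$$\frac{\gamma\pi^2\kappa}{3R^3}\,\dot R=\gamma ke^{-R}(1+o(1)).$$
Integrating gives $e^{R}R^{-3}\sim3kt/(\pi^2\kappa)$, which is the stated expansion. Finally, $\mathcal L_t\sim ke^{-R_t}$. ∎

### B.3 Proof of Theorem 3

**(a)** Write $\mu=\sum_j\mu_j\delta_{\xi_j}$ and $a_j=\xi_j^\top\beta$.

*Step 1: global existence.* The velocity $\dot\beta$ is the least squares solution of the equations $\xi_j^\top\dot\beta=\tau_j$ with weights $\mu_j\phi'(a_j)$, where
$$\tau_j=\mu_j^{-1}\sum_{n:\,x_n=\xi_j}y_n/\phi(m_n).$$
These targets are bounded, since $1/\phi(m_n)\le e^{\mathcal L_0}$. By Cramer's rule and the Cauchy–Binet formula, a weighted least squares solution is a convex combination of the solutions of the nonsingular $D\times D$ subsystems (Ben-Tal & Teboulle, 1990). So $|\dot\beta|\le C$ and $T=\infty$. By Lemma 2, $\alpha_t\to\infty$.

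*Step 2: each $a_j$ converges in $[-\infty,\infty]$.* Let $(\pi_j)$ and $(\pi_j')$ be limits of $(\phi(a_j))$ along $t_i\to\infty$ and $t_i'\to\infty$. Since $\theta_t$ converges, $\sum_j\mu_j(\pi_j-\pi'_j)\xi_j=0$. Hence
$$\sum_j\mu_j(\pi_j-\pi_j')\big(a_j(t_i)-a_j(t_i')\big)=0 .$$
For large $i$, every term with $\pi_j\ne\pi_j'$ is positive. So there are no such terms.

Let $I_0$ index the finite limits and $I_1$ the infinite ones. The training inputs belong to $I_1$. Replacing $\xi_j$ by $-\xi_j$ changes neither $F$ nor $\theta$, so assume $a_j\to+\infty$ on $I_1$.

Let $W=\{\xi_j:j\in I_0\}^\perp$, and decompose $\beta=b+\beta^\perp$ with $b\in W$ and $\beta^\perp\in W^\perp$. Then $\beta^\perp$ is bounded, so $W\ne\{0\}$. The weights $\phi'(a_j)$ are bounded below on $I_0$, so Lemma 1(1) gives
$$|\dot\beta^\perp|^2\le-C\dot{\mathcal L}=C\phi(-\alpha)\dot\alpha.\tag{13}$$
From now on $t$ is large, and sums over $j$ run over $I_1$.

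*Step 3: comparing the two margins.* Define $\delta$ by $e^{-\delta}=\sum_j\mu_j\phi(-a_j)$. For $w\in W$, equation (7) reads
$$\sum_j\mu_j\phi(-a_j)\,\xi_j^\top w=\sum_nQ_n\,z_n^\top w .$$
First take $w=b_{t_1}$, with $t_1$ fixed and so large that all these inner products are positive. This gives $Q\asymp e^{-\delta}$. Next take $w=b_t$ and use (4), which gives $\alpha=O(\delta)$. Since the training inputs are in $I_1$, we also have $\delta\le\alpha+O(1)$.

*Step 4: their ratio converges.* Put
$$K=\sum_j\mu_j\big(\ell(a_j)+\phi(-a_j)\,\xi_j^\top b\big),\qquad S_b=b^\top F\dot\beta=\sum_n\phi(-m_n)\,z_n^\top b .$$
By (4), $K=\delta e^{-\delta}(1+O(1/\delta))$. Define $d>1$ by $de^{-d}=K$. Then $d=\delta+O(1/\delta)$.

Because $b$ is orthogonal to the atoms in $I_0$, differentiation gives
$$(d-1)e^{-d}\dot d=-\dot K=S_b+\sum_j\mu_j\phi(-a_j)\,\xi_j^\top\dot\beta^\perp .$$
Therefore
$$\frac{\dot d}d=A+\varepsilon,\qquad A=\frac{S_b}{d(d-1)e^{-d}},\qquad|\varepsilon|\le\frac{C|\dot\beta^\perp|}{\alpha^2}.$$
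By (13), Cauchy–Schwarz and integrability of $\phi(-\alpha)$,
$$\int_t^\infty|\varepsilon|\le C\Big(\int_t^\infty\phi(-\alpha)\Big)^{1/2}\Big(\int_t^\infty\dot\alpha\,\alpha^{-4}\Big)^{1/2}=O(\alpha_t^{-3/2}).$$

Fix $C$ large enough that $S_b\ge(\alpha-C)\phi(-\alpha)>0$ and, by (4), $b^\top Fb\le d(d-1)e^{-d}(1+C/d)$. Since $-\dot{\mathcal L}=\dot\beta^\top F\dot\beta\ge S_b^2/(b^\top Fb)$, we get
$$\frac{\dot\alpha}{\alpha-C}\ge\Big(1-\frac Cd\Big)A\ge\Big(1-\frac Cd\Big)\frac{\dot d}d-|\varepsilon| .$$
So the function
$$\log\frac{\alpha-C}d-\frac Cd-\int_t^\infty|\varepsilon|$$
is nondecreasing. By Step 3 it converges to $\log\lambda$ for some $\lambda\in[1,\infty)$. Thus $\alpha/\delta\to\lambda$. As the function stays below its limit, we also have $\alpha\le\lambda\delta+O(1)$.

*Step 5: the rates.* Let $q=\log(1/Q)=\delta+O(1)$. Then
$$\dot q=Q^{-1}\sum_n\phi(-m_n)\asymp e^{q-\alpha}.$$
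If $\lambda=1$, Steps 3 and 4 give $\alpha=q+O(1)$. Hence $\dot q\asymp1$ and $\alpha_t=\Theta(t)$.

If $\lambda>1$, then $\dot q=e^{-(\lambda-1+o(1))q}$. Hence $q\sim\log t/(\lambda-1)$ and $p=\lambda/(\lambda-1)$.

To obtain a given $p$, take $D=N=x_1=y_1=1$ and one further atom at $1-1/p$. Then $\lambda=p/(p-1)$.

**(b)** Unindexed quantities refer to the population. A VC-subgraph class with an integrable envelope satisfies the uniform strong law (van der Vaart & Wellner, 1996, Sections 2.4 and 2.6). We apply this to the functions $x\mapsto x_i\phi(x^\top\beta)$ and to the slabs $\{|x^\top u|\le\epsilon\}$. We also use the uniform strong law for dominated continuous families on compact parameter sets. Almost surely:

- $\sup_\beta|\theta_M(\beta)-\theta(\beta)|\to0$;
- the masses of slabs converge uniformly;
- $F_M\to F$ locally uniformly;
- any $D$ of the $\xi_j$ are linearly independent.

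Let $\beta_t$ be the population flow, with limit direction $v$. For fixed $\tau$, Grönwall's inequality gives $\beta^M_\tau\to\beta_\tau$. For large $\tau$, applying (7) to both flows yields
$$\limsup_M|\theta^M_\infty-\theta_\infty|\le2\max_n|z_n|/m_{\min}(\tau).$$
Letting $\tau\to\infty$ shows that $\theta_\infty^M\to\theta_\infty$. By (8), $\limsup_{t}|u_t^M-v|\to0$ as $M\to\infty$. So for every large $M$, we have $\alpha^M_t\ge\gamma(v)r^M_t/2$ for all large $t$.

Fix $\epsilon>0$. The slabs $\{|x^\top u|\le\epsilon\}$ with $|u|=1$ have population mass bounded below. For large $M$, each of them therefore contains at least $D$ unlabelled points. At most $D-1$ unlabelled points belong to $I_0$, since $W\ne\{0\}$. Hence $\delta^M_t\le\epsilon r_t^M+O(1)$ as $t\to\infty$, and $\lambda_M\ge\gamma(v)/(2\epsilon)$. Thus $\lambda_M\to\infty$ and $p_M\to1$. ∎

### B.4 Proof of Theorem 4

**(a)** This is Lemma 1(4).

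**(b)** By (5), $\alpha_t$ eventually increases strictly to infinity. For large real $k$, let $t_k$ be the time at which $\alpha=k$, and put $f^k=f_{t_k}$. Choose $\Gamma$ so that $f^k$ is $\Gamma k$-Lipschitz on $\Omega$.

*Claim.* For each $a\in(0,1)$ there is an integer $j_*$ such that, for all large $k_0$ and with $K=2^{j_*}k_0$, the following statement is false:
$$\|\psi(f^k)-\psi(f^K)\|_{L^2(\mu)}\le e^{-ak}\quad\text{for all }k\in[k_0,K].\tag{14}$$

To prove it, set $b=a/(D+2)$, choose $j_*>4\Gamma\operatorname{diam}(\Omega)/b$, and assume (14).

The function $\psi(f^k)-\psi(f^K)$ is $\Gamma K$-Lipschitz on $\Omega$. Let $\Delta\le\pi$ be its largest absolute value there. Its absolute value is at least $\Delta/2$ within distance $\Delta/(2\Gamma K)$ of a maximizer. Since $\Omega$ is a convex body, this gives $c\Delta^{D+2}K^{-D}\le e^{-2ak}$. Thus $\Delta\le e^{-bk}$ when $k_0$ is large. As $\psi'(s)\ge e^{-|s|/2}/2$, it follows that
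$$|f^k(x)-f^K(x)|\le1\quad\text{whenever }x\in\Omega\text{ and }|f^K(x)|\le bk.\tag{15}$$

Along the segment from the negative training input to the positive one, $f^K$ goes from at most $-K$ to at least $K$. For $j=0,\dots,j_*$, let $\zeta_j$ be the first point where $f^K=b2^jk_0$. These points occur in order.

For $j\ge1$, apply (15) with $k=2^jk_0$. It gives
$$f^k(\zeta_j)-f^k(\zeta_{j-1})\ge bk/2-2\ge bk/4,$$
so $|\zeta_j-\zeta_{j-1}|\ge b/(4\Gamma)$. Summing over $j$ contradicts the choice of $j_*$. This proves the claim.

Now take $a=1/4$ and $k_0=2\log t$ with $t$ large. If $\alpha_t\ge K$, then $t_K\le t$. Lemma 1(1) then bounds the squared norm in (14) by $te^{-k}\le e^{-k/2}$, contrary to the claim. Hence $\alpha_t<2^{j_*+1}\log t$.

Finally, suppose $\liminf\alpha_t/\log t>1$. Then $t_k\le e^{(1-4a)k}$ for some $a\in(0,1/4)$ and all large $k$. Summing Lemma 1(1) over steps of length at most one in $k$ bounds the norm in (14) by
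$$\sum_{i\ge0}\big(t_{k+i+1}\,e^{-k-i}\big)^{1/2}\le Ce^{-2ak}.$$
This again contradicts the claim. Together with (a), this proves (b).

**(c)** By (a), $r_t\to\infty$. Let $\omega(s)$ be either $\eta(s)$ or $s^2\phi'(s)$. Both are even, decay exponentially together with their derivatives, and satisfy $\int_0^\infty\omega=\pi^2/6$. By (3),
$$\int\omega(f_t)\,d\mu=-\int_0^\infty\omega'(s)\,\mu(|f_t|\le s)\,ds=\frac{\pi^2\kappa_t}{3r_t}+O(r_t^{-2}).$$
Hence $H\to0$, the product $\alpha H$ is bounded, and $V\le H(1+C_1H)$ for a constant $C_1$.

Put $R=1/H+C_1$. Lemma 1(3) gives $\dot R=S/H^2$ and
$$\frac{\dot\alpha}\alpha\ge\frac S{H(1+C_1H)}=\frac{\dot R}R.\tag{16}$$
So $\alpha/R$ is positive, nondecreasing and bounded. Its limit $\Lambda\in(0,\infty)$ is also the limit of $\alpha H$ and of $\pi^2\kappa_t\alpha_t/(3r_t)$.

By (4), $S\sim\alpha\mathcal L\sim\alpha e^{-\alpha}$. Consequently
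$$\Lambda\dot R\sim\alpha^3e^{-\alpha}/\Lambda=e^{-(1+o(1))\Lambda R}.$$
Integrating gives $\alpha\sim\Lambda R\sim\log t$.

By (16), $\dot\alpha\ge(1-o(1))\alpha^3e^{-\alpha}/\Lambda$. Thus $e^\alpha\alpha^{-3}\ge(1-o(1))t/\Lambda$, and
$$\Lambda':=\limsup_{t\to\infty} t\log^3t\,\mathcal L_t\le\Lambda .$$
Conversely, $H_t=\int_t^\infty S\le(\Lambda'+o(1))/\log t$, while $H_t\sim\Lambda/\log t$. So $\Lambda'=\Lambda$.

It remains to prove convergence of the predictions. Applying Lemma 1(1) on the intervals $[2^it,2^{i+1}t]$ gives
$$\sup_{t'\ge t}\|\psi(f_{t'})-\psi(f_t)\|_{L^2(\mu)}\le C\sum_{i\ge0}\log^{-3/2}(2^it)=O(\log^{-1/2}t).$$
Hence $\psi(f_t)$ converges in $L^2(\mu)$ at this rate. By (3), $|f_t|\to\infty$ in measure, and $\psi(\pm\infty)=\pm\pi/2$. The limit is therefore $\frac\pi2\chi$ for some $\chi$ with values in $\{\pm1\}$. Wherever $\operatorname{sgn}f_t\ne\chi$, we have $|\psi(f_t)-\frac\pi2\chi|\ge\pi/2$. Chebyshev's inequality gives $\mu(\operatorname{sgn}f_t\ne\chi)=O(1/\log t)$. ∎
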